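# A short proof for the knapsack problem with special neighbor constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In the one-neighbor and the all-neighbors knapsack problem, the items are the vertices of a digraph, and a chosen item with successors requires one, respectively all, of them to be chosen too. Goebbels, Gurski and Komander proved in six separate theorems that both problems are pseudo-polynomial on directed co-graphs, minimal series-parallel digraphs, and directed trees. We derive all six theorems from one recurrence with four states. For $n$ items with non-negative integer sizes and profits, profit sum $P$, and $m$ arcs, it solves both problems on these three classes with $\mathcal O((n+P)(P+1)+m)$ unit-cost operations. This implies each of the six earlier bounds. For unit sizes and profits, it lowers them from $\mathcal O(n^3)$ to $\mathcal O(n^2)$.

**Keywords** Knapsack problem · Neighbor constraints · Dynamic programming · Directed co-graphs · Minimal series-parallel digraphs · Directed trees

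**Mathematics Subject Classification** 05C85 · 90C39

## 1 Introduction

Dependencies between the items of a knapsack instance can be modeled by a digraph. Borradaile et al. (2012) studied two such models and showed that both are strongly NP-hard on arbitrary digraphs. Goebbels et al. (2022) found pseudo-polynomial algorithms for both models on three classes of digraphs. We give one short proof for all of these cases.

Our digraphs $G=(A,E)$ are finite and have no loops, but may have opposite arcs. We write $n=|A|\ge1$ and $m=|E|$. The set of successors of a vertex $v$ is $N_G^+(v)$. A *sink* has no successor, and a *source* has no predecessor. Each vertex $v$ is an item with a size $s_v\in\mathbb N_0$ and a profit $p_v\in\mathbb N_0$. For $S\subseteq A$, let $s(S)$ and $p(S)$ be the total size and profit, and put $P=p(A)$. Arithmetic operations and comparisons have unit cost.

A set $S\subseteq A$ satisfies the *one-neighbor constraint* if

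$$N_G^+(v)\cap S\neq\emptyset\quad\text{for every non-sink } v\in S, \tag{1}$$

and the *all-neighbors constraint* if

$$N_G^+(v)\subseteq S\quad\text{for every non-sink } v\in S. \tag{2}$$

**Name** Knapsack with one-neighbor constraint (KP1N), respectively with all-neighbors constraint (KPaN)

**Instance** A digraph $G=(A,E)$ with sizes and profits, and a capacity $c\in\mathbb N_0$.

**Task** Among the sets $S\subseteq A$ with $s(S)\le c$ that satisfy (1), respectively (2), find one of maximum profit.

A set is *admissible* if it satisfies the neighbor constraint of the problem at hand, whatever its size. We call the problems *uniform* if all sizes and profits equal 1, and *general* otherwise.

Table 1 lists the six theorems of Goebbels et al. (2022). Our Theorem 2 gives the bound $\mathcal O((n+P)(P+1)+m)$ in all six cases, and Corollary 1 recovers the table from it.

**Table 1** Bounds of Goebbels et al. (2022) for the general problems, with their theorem numbers. Their bound for each uniform problem is $\mathcal O(n^3)$.

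| Class | One-neighbor | All-neighbors |
|---|---|---|
| Directed co-graphs | $\mathcal O(nP^2+n^2)$, Thm. 2 | $\mathcal O(n(P+1)\max\{n,P+1\})$, Thm. 1 |
| Minimal series-parallel digraphs | $\mathcal O(nP^2+n^2)$, Thm. 4 | $\mathcal O(n(P+1)\max\{n,P+1\})$, Thm. 3 |
| Directed trees | $\mathcal O(nP^2+n)$, Thm. 6 | $\mathcal O(n(P+1)(P+n))$, Thm. 5 |

The original proofs examine each constraint and each graph operation separately. They also use lemmas on restricting solutions, an auxiliary unconstrained knapsack program, a distinction between empty and non-empty solutions of profit zero, and two transformations of trees. Three observations make all of this unnecessary.

- Both constraints prescribe the value of a product of bits.
- All three classes are built by joining the "exits" of one part to the "entries" of another.
- Whether a vertex is exempt from the constraint can be decided once, in the whole digraph, instead of anew in every part.

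Dynamic programs for precedence constraints on rooted trees go back at least to Johnson and Niemi (1983). The case of KPaN in which sizes equal profits was treated by Gourvès et al. (2018) on oriented trees, and by Gurski et al. (2020) on directed co-graphs and minimal series-parallel digraphs. Dey et al. (2025) give pseudo-polynomial algorithms for KP1N and KPaN on digraphs of bounded treewidth. This includes directed trees, but the other two classes have unbounded treewidth. Kumabe et al. (2018) study knapsack problems on trees whose constraint is given by a tree automaton.

Our tools are adaptations of known ones. The expressions in Sect. 3.1 are a directed variant of the twin-set construction of distance-hereditary graphs (Chang et al. 1997), and the cuts they produce are of the kind studied by Cunningham (1982). Indexing a table by one description of the inside of a cut and one of the outside is the method of Bui-Xuan et al. (2013), which Jaffke et al. (2021) extended to digraphs. Tables of minimum sizes for given profits are standard and are also used by Goebbels et al. (2022). The counting of pairs in our time analysis is folklore. What we add is a formulation in which the six cases become a single identity, Lemma 2. The only results we use without proof are the two decomposition algorithms stated in Sect. 4, on which the original proofs rely as well.

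## 2 Elementary results

We write $[Q]=1$ if the statement $Q$ holds and $[Q]=0$ otherwise. For a bit $b$ and a set $U$, let $bU$ be $U$ if $b=1$ and $\emptyset$ if $b=0$. Throughout, $0^0=1$.

For $S,U\subseteq A$, define

$$
\begin{aligned}
z_S(U)&=[U\cap S=\emptyset], & \varepsilon&=0 &&\text{for KP1N},\\
z_S(U)&=[U\subseteq S], & \varepsilon&=1 &&\text{for KPaN}.
\end{aligned}
$$

After the next lemma, the two problems need not be distinguished.

**Lemma 1** *A set $S$ is admissible if and only if $z_S(N_G^+(v))=\varepsilon$ for every non-sink $v\in S$. Moreover, $z_S(U)$ depends on $S$ only through $S\cap U$, and*

$$z_S(U\cup W)=z_S(U)\,z_S(W),\qquad z_S(bU)=z_S(U)^b. \tag{3}$$

*Proof* The first claim restates (1) and (2). The others hold because $z_S(U)$ is the product over all $u\in U$ of a bit that equals $\varepsilon$ for $u\in S$ and $1-\varepsilon$ for $u\notin S$. □

## 3 Knapsack problems on two-port digraphs

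### 3.1 Two-port digraphs

**Definition 1** (*Two-port expressions*) A *two-port expression* $X$ defines a digraph $(V_X,E_X)$, a set $I_X\subseteq V_X$ of *entries*, and a set $O_X\subseteq V_X$ of *exits*, as follows.

(i) A single vertex $v$ is an expression, with $V_v=I_v=O_v=\{v\}$ and $E_v=\emptyset$.

(ii) Two expressions $L,R$ with disjoint vertex sets and three pairs of bits $\alpha=(\alpha_L,\alpha_R)$, $\beta=(\beta_L,\beta_R)$, $\gamma=(\gamma_L,\gamma_R)$ form an expression $X$ with $V_X=V_L\cup V_R$ and

$$
\begin{aligned}
E_X&=E_L\cup E_R\cup\alpha_L(O_L\times I_R)\cup\alpha_R(O_R\times I_L),\\
I_X&=\beta_LI_L\cup\beta_RI_R,\\
O_X&=\gamma_LO_L\cup\gamma_RO_R.
\end{aligned}
$$

A digraph defined in this way is a *two-port digraph*.

Thus $\alpha$ says in which directions exits are joined to entries, while $\beta$ and $\gamma$ say which entries and exits are kept. An expression on $n$ vertices is stored as a binary tree with $n$ leaves and $n-1$ inner nodes. We write $N_X^+(v)$ for the set of successors of $v$ in $(V_X,E_X)$, and $P_X=p(V_X)$.

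### 3.2 Neighbor problems on two-port digraphs

Fix an instance whose digraph $G$ is defined by a two-port expression $X_0$. For a sub-expression $X$ and bits $x,y$, let $\mathcal F(X,x,y)$ be the family of all $S\subseteq V_X$ such that

$$z_S(I_X)=x \tag{4}$$

and

$$z_S(N_X^+(v))\cdot y^{[v\in O_X]}=\varepsilon\quad\text{for every } v\in S \text{ that is not a sink of } G. \tag{5}$$

Informally, $x$ is what the entries offer to the rest of the digraph, and $y$ is what the exits will receive from their successors outside $V_X$. Note that (5) refers to the sinks of $G$, not to those of $(V_X,E_X)$. By Lemma 1, the admissible sets are exactly the members of

$$\mathcal F(X_0,0,1)\cup\mathcal F(X_0,1,1). \tag{6}$$

For a single vertex $v$ we have $N_v^+(v)=\emptyset$, so the definition gives

$$
\mathcal F(v,1-\varepsilon,y)=\{\emptyset\},\qquad
\mathcal F(v,\varepsilon,y)=
\begin{cases}
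\{\{v\}\} & \text{if $v$ is a sink of $G$ or } y=\varepsilon,\\
\emptyset & \text{otherwise.}
\end{cases} \tag{7}
$$

For two families of sets, put $\mathcal A*\mathcal B=\{S\cup T\mid S\in\mathcal A,\ T\in\mathcal B\}$.

**Lemma 2** *If $X$ is formed from $L$ and $R$ with bits $\alpha,\beta,\gamma$, then*

$$
\mathcal F(X,x,y)=\bigcup_{\substack{x_L,x_R\in\{0,1\}\\ x_L^{\beta_L}x_R^{\beta_R}=x}}
\mathcal F\bigl(L,\,x_L,\,x_R^{\alpha_L}y^{\gamma_L}\bigr)*\mathcal F\bigl(R,\,x_R,\,x_L^{\alpha_R}y^{\gamma_R}\bigr). \tag{8}
$$

*Proof* Let $S\subseteq V_X$, $S_L=S\cap V_L$, and $S_R=S\cap V_R$. By (4), the only pair $(x_L,x_R)$ whose term can contain $S$ is given by $x_L=z_S(I_L)$ and $x_R=z_S(I_R)$. Fix this pair. By (3), $z_S(I_X)=x_L^{\beta_L}x_R^{\beta_R}$. So $S$ satisfies (4) for $X$ if and only if this pair occurs in the union.

Now let $v\in S_L$ and $b=[v\in O_L]$. Definition 1 gives $N_X^+(v)=N_L^+(v)\cup(\alpha_Lb)I_R$ and $[v\in O_X]=\gamma_Lb$. Hence, by Lemma 1,

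$$
z_S(N_X^+(v))\cdot y^{[v\in O_X]}=z_{S_L}(N_L^+(v))\cdot\bigl(x_R^{\alpha_L}y^{\gamma_L}\bigr)^{b}.
$$

Thus the vertices of $S_L$ satisfy (5) for $X$ and $y$ if and only if $S_L\in\mathcal F(L,x_L,x_R^{\alpha_L}y^{\gamma_L})$. The same holds with $L$ and $R$ exchanged. Therefore $S$ belongs to the left side of (8) if and only if it belongs to the right side. □

**Theorem 1** *If $G$ is given together with a two-port expression, then general KP1N and general KPaN can be solved in $\mathcal O((n+P)(P+1)+m)$ time.*

*Proof* For $0\le q\le P_X$, let $F(X,x,y,q)$ be the minimum size of a member of $\mathcal F(X,x,y)$ with profit exactly $q$, and let it be $\infty$ if there is none. We mark the sinks of $G$ in $\mathcal O(n+m)$ time and run Algorithm 1 on all sub-expressions, from the leaves to the root. The algorithm transcribes (7) and (8). It is correct because sizes and profits add over the disjoint sets $V_L$ and $V_R$.

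By (6), the optimal profit is the largest $q$ with

$$\min\{F(X_0,0,1,q),\,F(X_0,1,1,q)\}\le c.$$

Such a $q$ exists since the empty set is admissible. To obtain an optimal set, we store with each finite entry of an inner node the two entries that produced it, and follow these pointers down. A leaf is chosen if and only if it is reached with $x=\varepsilon$.

The leaves take $\mathcal O(n+P)$ time in total. An inner node takes time proportional to

$$(P_L+1)(P_R+1)\le P_LP_R+P+1.$$

Here $P_LP_R$ is the sum of $p_up_v$ over all $u\in V_L$ and $v\in V_R$. Each pair of distinct vertices occurs in this way at exactly one node, its lowest common ancestor. So the terms $P_LP_R$ sum to at most $P^2$, and the inner nodes take $\mathcal O(P^2+n(P+1))$ time in total. □

**Algorithm 1** The table of $X$, for either constraint.

```text
set F(X,x,y,q) := ∞ for all bits x, y and all 0 ≤ q ≤ P_X
if X is a vertex v then
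    for y in {0,1} do
        F(v,1−ε,y,0) := 0
        if v is a sink of G or y = ε then F(v,ε,y,p_v) := s_v
else
    for (x_L,x_R,y) in {0,1}³ do
        x   := x_L^(β_L) · x_R^(β_R)
        y_L := x_R^(α_L) · y^(γ_L)
        y_R := x_L^(α_R) · y^(γ_R)
        for 0 ≤ i ≤ P_L and 0 ≤ j ≤ P_R do
            F(X,x,y,i+j) := min{ F(X,x,y,i+j),
                                 F(L,x_L,y_L,i) + F(R,x_R,y_R,j) }
```

## 4 Knapsack problems on special digraphs

### 4.1 The three classes

**Definition 2** (*Directed co-graphs*, Crespelle and Paul 2006) These are the digraphs obtained from single vertices by three operations on vertex-disjoint digraphs $L$ and $R$. The operation $L\oplus R$ is the disjoint union, $L\oslash R$ also adds all arcs from $L$ to $R$, and $L\otimes R$ adds all arcs between $L$ and $R$ in both directions.

**Definition 3** (*Minimal series-parallel digraphs*, Valdes et al. 1982) These digraphs, *msp-digraphs* for short, are obtained from single vertices by two operations on vertex-disjoint digraphs $L$ and $R$. The operation $L\cup R$ is the disjoint union, and $L\times R$ also adds all arcs from the sinks of $L$ to the sources of $R$.

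**Definition 4** (*Directed trees*) A *directed tree* arises from an undirected tree by replacing each edge with one arc or with two opposite arcs.

Given a directed co-graph, a binary expression for it in the operations of Definition 2 can be computed in $\mathcal O(n+m)$ time (Crespelle and Paul 2006). The same is true for an msp-digraph and the operations of Definition 3 (Valdes et al. 1982).

### 4.2 Neighbor problems on the three classes

**Theorem 2** *General KP1N and general KPaN can be solved in $\mathcal O((n+P)(P+1)+m)$ time on directed co-graphs, on msp-digraphs, and on directed trees.*

*Proof* By Theorem 1, it suffices to find a two-port expression in $\mathcal O(n+m)$ time. We use the following bits.

| Operation | $\alpha$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| $L\oplus R$ and $L\cup R$ | $(0,0)$ | $(1,1)$ | $(1,1)$ |
| $L\oslash R$ | $(1,0)$ | $(1,1)$ | $(1,1)$ |
| $L\otimes R$ | $(1,1)$ | $(1,1)$ | $(1,1)$ |
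| $L\times R$ | $(1,0)$ | $(1,0)$ | $(0,1)$ |
| Attach child $w$ to $u$ | $([(u,w)\in E],\,[(w,u)\in E])$ | $(1,0)$ | $(1,0)$ |

For a directed co-graph, we translate its expression by the table. Then $I_X=O_X=V_X$ throughout, so exactly the required arcs are added.

For an msp-digraph, we do the same. By induction, $I_X$ is the set of sources and $O_X$ is the set of sinks of $(V_X,E_X)$, and both are non-empty. This is clear for single vertices and disjoint unions. In $L\times R$, the new arcs give every sink of $L$ a successor and every source of $R$ a predecessor, and they do not enter $L$ or leave $R$. So the sources are $I_L$ and the sinks are $O_R$, as the table prescribes.

For a directed tree, we choose any root and build, from the leaves upwards, an expression for the subtree at each vertex $u$ with $u$ as its only entry and exit. We start with the single vertex $u$. For each child $w$ in turn, we apply the last row of the table, where $L$ is the expression built so far and $R$ is the expression for the subtree at $w$. This adds exactly the arcs between $u$ and $w$, and keeps $u$ as the only entry and exit. There are $n-1$ such steps. □

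**Corollary 1** *All bounds in Table 1 hold. Uniform KP1N and uniform KPaN can be solved in $\mathcal O(n^2)$ time on directed co-graphs, msp-digraphs, and directed trees.*

*Proof* We have $(n+P)(P+1)\le n(P+1)^2$ and $m\le n^2$, which gives the first two rows. For the third row, use $m<2n$ instead. In the uniform case, $P=n$. □

## 5 Conclusions and outlook

The recurrence (8) solves both problems on all three classes, with no separate treatment of zero profits, opposite arcs, or large degrees. It applies to every digraph for which a two-port expression is given, so the operations in Sect. 4.2 may also be mixed, with arcs always joining exits to entries. Undirected co-graphs and trees are covered by replacing each edge with two opposite arcs.

If sizes equal profits, the tables can be cut off at $q=c$, since an entry never depends on entries of larger profit. This gives $\mathcal O(n(c+1)^2+m)$ time for the subset sum versions of both problems on the three classes.

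Our bound is quadratic in $P$. For certain constraints on trees, the pseudo-polynomial factor can be made linear (Johnson and Niemi 1983; Kumabe et al. 2018). We leave open whether $\mathcal O(n(P+1)+m)$ time is possible for all digraphs given by a two-port expression.

## References

Borradaile G, Heeringa B, Wilfong G (2012) The knapsack problem with neighbour constraints. J Discrete Algorithms 16:224–235

Bui-Xuan BM, Telle JA, Vatshelle M (2013) Fast dynamic programming for locally checkable vertex subset and vertex partitioning problems. Theor Comput Sci 511:66–76

Chang MS, Hsieh SY, Chen GH (1997) Dynamic programming on distance-hereditary graphs. In: Proceedings of ISAAC 1997, LNCS 1350. Springer, pp 344–353

Crespelle C, Paul C (2006) Fully dynamic recognition algorithm and certificate for directed cographs. Discrete Appl Math 154(12):1722–1741

Cunningham WH (1982) Decomposition of directed graphs. SIAM J Algebraic Discrete Methods 3(2):214–228

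Dey P, Hota A, Kolay S (2025) Knapsack on graphs with relaxed neighborhood constraints. arXiv:2504.17297

Goebbels S, Gurski F, Komander D (2022) The knapsack problem with special neighbor constraints. Math Methods Oper Res 95(1):1–34

Gourvès L, Monnot J, Tlilane L (2018) Subset sum problems with digraph constraints. J Comb Optim 36(3):937–964

Gurski F, Komander D, Rehs C (2020) Solutions for subset sum problems with special digraph constraints. Math Methods Oper Res 92(2):401–433

Jaffke L, Kwon O, Telle JA (2021) Classes of intersection digraphs with good algorithmic properties. arXiv:2105.01413

Johnson DS, Niemi KA (1983) On knapsacks, partitions, and a new dynamic programming technique for trees. Math Oper Res 8(1):1–14

Kumabe S, Maehara T, Sin'ya R (2018) Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem. arXiv:1807.04942

Valdes J, Tarjan RE, Lawler EL (1982) The recognition of series parallel digraphs. SIAM J Comput 11(2):298–313
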